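\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\one}{{\bf 1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cD}{{\mathcal D}}

\numberwithin{equation}{section}

\begin{document}
\title[Gaussian truncation levels]{Which truncation levels give a Central Limit Theorem for heavy tailed Banach valued random vectors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random vectors in the domain of attraction of an $\alpha$-stable law on a separable Banach space, $0<\alpha<2$, are projected radially onto a ball whose radius grows with the sample size. We ask which radii in the hard truncation regime give a Gaussian limit. The Central Limit Theorem always passes from a regularly growing radius to all larger hard ones if and only if every bounded pregaussian vector in the space satisfies the classical Central Limit Theorem. This leads to a trichotomy of Banach spaces. For the radii $n^{\theta/\alpha}$, the possible sets of Gaussian exponents $\theta\in(0,1)$ are exactly the upper intervals in $L_p$, $1\le p<2$. They are exactly the $F_{\sigma\delta}$ sets in $c_0$, in $C[0,1]$ and in $L_p(L_q)$, $1\le p<2<q<\infty$.
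\end{abstract}
\keywords{heavy tails, truncation, central limit theorem, pregaussian vectors, type and cotype}
\maketitle

\section{Introduction}\label{sec:intro}
A heavy-tailed quantity is often observed only up to a ceiling, and a low enough ceiling makes sums of such observations look Gaussian. One might expect that lowering the ceiling further can only help. This suggests a question about a fixed heavy-tailed law: which ceilings give a Gaussian limit, and is there a critical one? We show that in infinite dimensions the expectation can fail, and that the existence of a critical ceiling depends on the geometry of the space.

Let $B\ne\{0\}$ be a real separable Banach space and fix $0<\alpha<2$. Denote by $\cD$ the class of $B$-valued random variables in the domain of attraction of a nondegenerate $\alpha$-stable law. Given $H\in\cD$, i.i.d.\ copies $H_1,H_2,\ldots$ of $H$, and levels $M_n\to\infty$, put
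\begin{equation}\label{model}
\tau_M(x):=x\min(1,M/\|x\|)\,,\qquad S_n:=\sum_{j=1}^n\tau_{M_n}(H_j)\,,
\end{equation}
and $B_n:=[nM_n^2P(\|H\|>M_n)]^{1/2}$. This is the model of \cite{C} with the overshoot $L$ equal to zero, as in both examples of that paper. The sequence $(M_n)$ is \emph{hard} for $H$ if $nP(\|H\|>M_n)\to\infty$. We call a hard sequence \emph{Gaussian} for $H$ if $B_n^{-1}(S_n-ES_n)$ converges weakly to a Gaussian law.

In ${\mathbb R}^d$ every hard sequence is Gaussian, by \cite{CS}. \cite{C} extended this to spaces of type 2. In a general space, he showed that a given hard sequence is Gaussian exactly when $B_n^{-1}E\|S_n-ES_n\|$ is bounded and a small ball condition holds, and he gave an example of failure in $c_0$. These results treat one sequence $(M_n)$ at a time, whereas our question compares different sequences.

The answer involves the following property. Recall that a centered random variable is \emph{pregaussian} if it has the covariance of a Gaussian law on $B$.
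\begin{itemize}
\item[(P)] Every bounded pregaussian $B$-valued random variable satisfies the classical Central Limit Theorem.
\end{itemize}
Spaces of type 2 and spaces of cotype 2 have (P), by theorems of Hoffmann-J\o rgensen and Pisier and of Jain; see Theorems 10.5 and 10.7 in \cite{LT}. The gap between being pregaussian and satisfying the Central Limit Theorem was studied further by \cite{PZ}, \cite{GZ} and \cite{L83,L85}.

Our main result, Theorem \ref{t1}, divides all spaces into three classes according to what happens along an increasing one-parameter family of truncation sequences. In spaces of type 2 there is no transition. In the other spaces with (P) there is at most one, and the Gaussian side is that of the \emph{higher} ceilings. In every remaining space, along a suitable family, the Gaussian parameters can form an arbitrary $F_{\sigma\delta}$ set. For instance, there is an $H$ in $c_0$ for which $M_n=n^{\theta/\alpha}$, $0<\theta<1$, is Gaussian if and only if $\theta$ is rational.

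The closest phenomenon that we know of concerns untruncated sums. \cite{Song} found a random variable in $c_0$ that satisfies the Central Limit Theorem along a subsequence but not along the whole sequence, and \cite{LL} showed that this cannot happen in cotype 2. The $F_{\sigma\delta}$ sets enter as in the theorem of Hahn and Sierpi\'nski on the convergence sets of sequences of continuous functions (see Section 23 of \cite{K}), and Lemma \ref{l4} adapts the idea of that theorem.

The theorems are stated and proved in Section \ref{sec:main}. In Section \ref{sec:examples} they are applied to the spaces $L_p(L_q)$, where all three classes occur, and to $c_0$ and $C[0,1]$.

\section{A trichotomy for truncated heavy-tailed random variables}\label{sec:main}
We begin with some known facts. If $H\in\cD$, then $P(\|H\|>t)$ is regularly varying with index $-\alpha$, and as $t\to\infty$,
\begin{equation}\label{spectral}
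{\mathcal L}\left(H/t\,\big|\,\|H\|>t\right)\Longrightarrow{\mathcal L}(R\Theta)\,.
\end{equation}
Here $P(R>r)=r^{-\alpha}$ for $r\ge1$, and $\Theta$ is independent of $R$ and takes values in the unit sphere; see Corollary 6.20, page 151 in \cite{AG}. By Lemma 2.1 of \cite{C}, for every hard sequence and every $f\in B'$,
\begin{equation}\label{onedim}
B_n^{-1}f(S_n-ES_n)\Longrightarrow N\left(0,\tfrac2{2-\alpha}Ef^2(\Theta)\right).
\end{equation}
So a hard sequence is Gaussian if and only if $B_n^{-1}(S_n-ES_n)$ is tight, and all Gaussian sequences for $H$ have the same limit $\gamma$.

Call $(M_n)$ \emph{regular} if it is positive, nondecreasing and unbounded, and $\sup_nM_{n+1}/M_n<\infty$. A \emph{scale} is a family of regular sequences $(M_n(\theta))$, $0<\theta<1$, such that each $M_n(\cdot)$ is continuous and nondecreasing, and $M_n(\theta)=o(M_n(\theta'))$ for $\theta<\theta'$. If all its sequences are hard for $H$, we say that the scale is hard for $H$, and define
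$$
\Gamma(H):=\{\theta\in(0,1):(M_n(\theta))\mbox{ is Gaussian for }H\}\,.
$$
The \emph{power scale} $M_n(\theta)=n^{\theta/\alpha}$ is hard for every $H\in\cD$. An \emph{upper interval} is one of the sets $\emptyset$, $(0,1)$, $(\theta_*,1)$, $[\theta_*,1)$ with $0<\theta_*<1$. An $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets.

Fix a unit vector $x_0\in B$. Let $\cD_0\subset\cD$ consist of the symmetric $H$ for which $P(\|H\|>t)\sim t^{-\alpha}$ and $n^{-1/\alpha}\sum_{j\le n}H_j$ converges weakly to a nondegenerate $\alpha$-stable law on the line ${\mathbb R}x_0$. All the random variables that we construct lie in $\cD_0$, so their stable limits are one-dimensional.

\begin{theorem}\label{t1}
For every $H\in\cD$ and every scale that is hard for $H$, the set $\Gamma(H)$ is $F_{\sigma\delta}$. Moreover, exactly one of the following holds.
\begin{enumerate}
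\item $B$ is of type 2. Then $\Gamma(H)$ is always $(0,1)$.
\item $B$ has (P) and is not of type 2. Then $\Gamma(H)$ is always an upper interval, and there is a scale along which every upper interval equals $\Gamma(H)$ for some $H\in\cD_0$.
\item $B$ does not have (P). Then there is a scale along which every $F_{\sigma\delta}$ subset of $(0,1)$ equals $\Gamma(H)$ for some $H\in\cD_0$.
\end{enumerate}
The scales in (2) and (3) are hard for every $H\in\cD_0$.
\end{theorem}

Case (1) is Theorem 2.2 of \cite{C}. By (2) and (3), the spaces of type 2 are the only ones in which lowering the ceiling never destroys the Gaussian limit. Raising the ceiling is the subject of the next result.

\begin{theorem}\label{t2}
$B$ has (P) if and only if the following holds for every $H\in\cD$: whenever a regular hard sequence $(M_n)$ is Gaussian for $H$, so is every hard sequence $(M_n')$ with $M_n'\ge M_n$.
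\end{theorem}

The proofs use Poisson sample sizes. Below, $C$ is a finite positive constant whose value may change. Let $X$ be a $B$-valued random variable with $E\|X\|<\infty$, and let $X_1,X_2,\ldots$ be copies of $X$. Let $(\vep_j)$ be Rademacher variables and let $N(t)$ be Poisson with mean $t$, all of these being independent. Define
$$
\Sigma_t(X):=\sum_{j=1}^{N(t)}\vep_jX_j\,,\qquad e_t(X):=E\|\Sigma_t(X)\|\,,\qquad h_t(X):=t^{-1/2}e_t(X)\,.
$$
Then $e_t$ is a seminorm and $e_t(X)\le tE\|X\|$. The contraction principle (Theorem 4.4 in \cite{LT}) gives
\begin{equation}\label{contr}
e_t(\xi X)\le e_t(X)
\end{equation}
for any real $\xi$ with $|\xi|\le1$, independent of $X$ or not. Let $X|A$ have the conditional law of $X$ given an event $A$. By Poisson thinning,
\begin{equation}\label{thin}
e_t(X\one_A)=e_{tP(A)}(X|A)\,,\qquad h_t(X\one_A)=P(A)^{1/2}h_{tP(A)}(X|A)\,.
\end{equation}
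Since $e_t$ is nondecreasing and subadditive in $t$,
\begin{equation}\label{doubling}
e_s(X)\le e_t(X)\le\lceil t/s\rceil e_s(X)\,,\qquad0<s\le t\,.
\end{equation}
The sequence $r_n:=E\|\sum_{j\le n}\vep_jX_j\|$ is also nondecreasing and subadditive, and $P(N(n)\ge n)\ge1/2$. Hence $r_n/2\le e_n(X)\le2r_n$, and symmetrization gives
\begin{equation}\label{depois}
\frac14E\Bigl\|\sum_{j=1}^n(X_j-EX)\Bigr\|\le e_n(X)\le4E\Bigl\|\sum_{j=1}^n(X_j-EX)\Bigr\|+2\sqrt n\,\|EX\|\,.
\end{equation}
If $X$ is \emph{simple}, that is, finitely valued, then $h_t(X)\to h_\infty(X):=E\|G\|$ as $t\to\infty$. Here $G$ is centered Gaussian with $Ef^2(G)=Ef^2(X)$ for $f\in B'$.

Let $T_F$ be the quotient map from $B$ to $B/F$. Consider numbers $t_n>0$ and random variables $Y_n$ with $\sup_nE\|Y_n\|^2<\infty$. We say that $(t_n,Y_n)$ is \emph{flat} if
$$
\inf_F\limsup_{n\to\infty}h_{t_n}(T_FY_n)=0\,,
$$
the infimum being over finite-dimensional subspaces. For fixed $(t_n)$, flatness is preserved by addition. By \eqref{contr}, it is also preserved by multiplication with uniformly bounded real random variables.

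\begin{lemma}\label{l1}
Assume that $\sup_nE\|Y_n\|^2<\infty$.
\begin{itemize}
\item[(a)] If $(t_n,Y_n)$ is flat, then $\sup_nh_{t_n}(Y_n)<\infty$. If in addition $E\|Y_n\|^2\to0$, then $h_{t_n}(Y_n)\to0$.
\item[(b)] Suppose that $EY_n\to0$, and let $Y_{nj}$ be i.i.d.\ copies of $Y_n$. Then $Z_n:=n^{-1/2}\sum_{j\le n}(Y_{nj}-EY_n)$ is tight if and only if $(n,Y_n)$ is flat.
\end{itemize}
\end{lemma}

\begin{proof}
Given $F$, choose $f_1,\ldots,f_r\in B'$ of norm one so that $\|y\|\le2\max_i|f_i(y)|$ on $F$. Comparing $z\in B$ with a nearest point of $F$ gives $\|z\|\le3\|T_Fz\|+2\sum_i|f_i(z)|$. Therefore
\begin{equation}\label{quot}
h_t(Y)\le3h_t(T_FY)+2r\left(E\|Y\|^2\right)^{1/2},
\end{equation}
and (a) follows.

In (b), by \eqref{depois}, flatness is equivalent to $\inf_F\limsup_nE\|T_FZ_n\|=0$, and by (a) it implies $\sup_nE\|Z_n\|<\infty$. These two properties give tightness; see pages 40--41 in \cite{LT}. Conversely, let $(Z_n)$ be tight. The Efron--Stein inequality gives ${\rm Var}\|Z_n\|\le2E\|Y_n\|^2$, so that $\sup_nE\|Z_n\|^2<\infty$. For $\epsilon>0$, tightness provides an $F$ with $\sup_nP(\|T_FZ_n\|>\epsilon)\le\epsilon$. Then $E\|T_FZ_n\|\le\epsilon+C\sqrt\epsilon$ by the Cauchy--Schwarz inequality.
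\end{proof}

We use part (b) in two ways. First, in view of \eqref{doubling}, a bounded centered $X$ satisfies the classical Central Limit Theorem if and only if $(t_n,X)$ is flat for all $t_n\to\infty$. Second, for $H\in\cD$ put
$$
v(M):=MP(\|H\|>M)^{1/2}\,,\qquad H^M:=\tau_M(H)/v(M)\,.
$$
The function $v$ is regularly varying with index $1-\alpha/2>0$. As $M\to\infty$, we have $H^M\to0$ almost surely, and $E\|H^M\|^2\to2/(2-\alpha)$ by Karamata's theorem. Hence $EH^M\to0$, and for hard sequences
\begin{equation}\label{criterion}
(M_n)\mbox{ is Gaussian for }H\iff(n,H^{M_n})\mbox{ is flat}.
\end{equation}

The next lemma says that under (P), $h_t(X)$ is essentially increasing in $t$.

\begin{lemma}\label{l2}
$B$ has (P) if and only if there is $C_0<\infty$ such that
\begin{equation}\label{Q}
h_s(X)\le C_0\left(\|X\|_\infty+h_\infty(X)\right)\quad\mbox{for all simple $X$ and all }s>0\,.
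\end{equation}
In that case there is $C<\infty$ such that for all bounded $X$, all $\eta\ge0$ and all $0<s\le t<\infty$,
\begin{equation}\label{T}
h_s(X)\le C\left(\eta+\|X\|_\infty P(\|X\|>\eta)^{1/2}+h_t(X)\right).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{Q} fails. Choose simple $Y_j$ and $s_j>0$ with $\|Y_j\|_\infty+h_\infty(Y_j)\le1$ and $h_{s_j}(Y_j)\ge2^j$. As $h_s(Y_j)\le\sqrt s$, we have $s_j\to\infty$. Let $X:=\vep Y_J$, where the sign $\vep$, the index $J$ and $(Y_j)$ are independent, and $P(J=j)=2^{-j}$ for $j\ge1$. Then $X$ is bounded. It has the covariance of $\sum_j2^{-j/2}G_j$, where the $G_j$ are independent Gaussian vectors associated with the $Y_j$; this series converges because $E\|G_j\|\le1$. By \eqref{contr} and \eqref{thin}, $h_{2^js_j}(X)\ge2^{j/2}$. So (P) fails, by Lemma \ref{l1}.

Now assume \eqref{Q}. We first prove \eqref{T}. Put $u:=s/t\le1$. Let $\zeta,\zeta_1,\ldots$ be copies of the integer-valued variable $\Sigma_u(1)$ and let $g,g_1,\ldots$ be standard normal, independent of each other and of everything else. Condition on $N=N(t)$ and $X_1,\ldots,X_N$. If $N\ge1$, apply \eqref{Q} at time $uN$ to a uniformly chosen member of this sample. This gives
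$$
E_\zeta\Bigl\|\sum_{j=1}^N\zeta_jX_j\Bigr\|\le C_0\sqrt u\Bigl(\sqrt N\,\|X\|_\infty+E_g\Bigl\|\sum_{j=1}^Ng_jX_j\Bigr\|\Bigr).
$$
Taking expectations, $e_t(\zeta X)\le C_0\sqrt s\,(\|X\|_\infty+h_t(gX))$. We also have $P(|\zeta|\ge1)\ge u\exp(-u)\ge u/3$, so \eqref{contr}--\eqref{doubling} show that $e_t(\zeta X)\ge e_{s/3}(X)\ge e_s(X)/3$. Thus $h^*:=\sup_{s\le t}h_s(X)$, which is at most $\sqrt t\,\|X\|_\infty<\infty$, satisfies
$$
h^*\le3C_0\left(\|X\|_\infty+h_t(gX)\right).
$$
For a positive integer $K$ we have $|g|\le K+\sum_{i\ge K}\one(|g|>i)$. As in the usual proof of the multiplier inequality, \eqref{contr} and \eqref{thin} give
$$
h_t(gX)\le Kh_t(X)+h^*\sum_{i\ge K}P(|g|>i)^{1/2}\,.
$$
Choose $K$ so that the last sum is at most $1/(6C_0)$. Then
$$
h_s(X)\le6C_0\left(\|X\|_\infty+Kh_t(X)\right),\qquad s\le t\,.
$$
Apply this to $X|A$ at the times $sP(A)\le tP(A)$. By \eqref{thin} and \eqref{contr},
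$$
h_s(X\one_A)\le6C_0\left(P(A)^{1/2}\|X\one_A\|_\infty+Kh_t(X)\right).
$$
Adding the bounds for $A=\{\|X\|\le\eta\}$ and its complement proves \eqref{T}. For simple $X$ we may let $t\to\infty$ in \eqref{T}.

It remains to deduce (P). Let $X$ be bounded and pregaussian. Put $Y_d:=E(X|{\mathcal F}_d)$, where the finite $\sigma$-fields ${\mathcal F}_d$ increase to $\sigma(X)$ and ${\mathcal F}_0$ is trivial. The $Y_d$ are simple and uniformly bounded, and they converge to $X$ almost surely. Let $G_d$ be independent centered Gaussian vectors with the covariances of $Y_d-Y_{d-1}$. Martingale differences are orthogonal, so the characteristic functionals of $G_1+\cdots+G_d$ converge to that of the Gaussian law associated with $X$. By the It\^o--Nisio theorem (Theorem 2.4 in \cite{LT}), $\sum_dG_d$ converges almost surely, and by L\'evy's inequality also in $L_1$. Hence $h_\infty(Y_{d'}-Y_d)\to0$ as $d,d'\to\infty$.

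Now \eqref{T}, with $t=\infty$ and $\eta$ arbitrarily small, gives $\sup_sh_s(Y_{d'}-Y_d)\to0$. Letting $d'\to\infty$ for each fixed $s$, we get $\sup_sh_s(X-Y_d)\to0$. Each $Y_d$ has finite-dimensional range, so $(n,X)$ is flat.
\end{proof}

\begin{proof}[Proof of the direct part of Theorem \ref{t2}]
Assume (P), and let $(M_n)$ and $(M_n')$ be as in the statement. By Potter's bounds, with $\beta:=(2-\alpha)/4$,
\begin{equation}\label{potter}
v(m')\le C(m'/m)^\beta v(m)\,,\qquad M_1/2\le m'\le m\,.
\end{equation}
For $m\ge M_1$ let $\nu(m):=\max\{l:M_l\le m\}$. Note that $\nu(m)\ge n$ if $m\ge M_n$. By regularity $m/M_{\nu(m)}$ is bounded. Together with \eqref{potter}, this shows that $H^m$ is a uniformly bounded random multiple of $H^{M_{\nu(m)}}$. So \eqref{criterion} and Lemma \ref{l1}(a) give
\begin{equation}\label{known}
\sup_{m\ge M_1}h_{\nu(m)}(H^m)<\infty\,,\qquad\mbox{and}\qquad\bigl(\nu(M_n'),H^{M_n'}\bigr)\mbox{ is flat}.
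\end{equation}
We have to replace the sample size $\nu(M_n')$ by the smaller sample size $n$.

We first claim that
\begin{equation}\label{low}
h_n(\tau_m(H))\le Cv(m)\quad\mbox{for all $n$ and all }m\ge M_n\,.
\end{equation}
Apply \eqref{T} with $\eta=0$, $s=n$ and $t=\nu(m)$ to $\tau_m(H)\one(\|H\|>m/2)$. By \eqref{potter} and \eqref{known}, the resulting bound is at most $Cv(m)$. On the event $\{\|H\|\le m/2\}$ we have $\tau_m(H)=\tau_{m/2}(H)$. Hence
$$
h_n(\tau_m(H))\le Cv(m)+h_n(\tau_{m/2}(H))\,.
$$
Iterate until the level falls below $M_n$. By \eqref{contr}, the remainder is then at most $h_n(\tau_{M_n}(H))\le Cv(M_n)$. Summing with the help of \eqref{potter} proves \eqref{low}.

Next we claim that for each $0<\epsilon<1$,
\begin{equation}\label{high}
\left(n,H^{M_n'}\one(\|H\|>\epsilon M_n')\right)\mbox{ is flat}.
\end{equation}
Let $p_n:=P(\|H\|>\epsilon M_n')$, $s_n:=np_n$ and $t_n:=\nu(M_n')p_n$. Then $s_n\le t_n$, and $s_n\to\infty$ because $(M'_n)$ is hard. Let $W_n$ have the conditional law of $\tau_1(H/M_n')$ given $\|H\|>\epsilon M_n'$. We have $p_n/P(\|H\|>M_n')\to\epsilon^{-\alpha}$. So, by \eqref{thin}, \eqref{known} implies that $(t_n,W_n)$ is flat, and \eqref{high} is equivalent to the flatness of $(s_n,W_n)$.

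By \eqref{spectral} and Skorokhod's representation, we may assume that $W_n\to W:=\min(\epsilon R,1)\Theta$ almost surely. With an independent sign $\vep$, the bounded variable $\vep W$ has covariance proportional to that of $\gamma$, and $\gamma$ exists because $(M_n)$ is Gaussian. By (P), both $(s_n,W)$ and $(t_n,W)$ are flat. Hence $(t_n,W_n-W)$ is flat, and Lemma \ref{l1}(a) gives $h_{t_n}(W_n-W)\to0$. By \eqref{T} with $\eta$ arbitrarily small, $h_{s_n}(W_n-W)\to0$. Thus $(s_n,W_n)$ is flat, which is \eqref{high}.

Finally, split $H^{M_n'}$ according to the three events
$$
\|H\|\le M_n\,,\qquad M_n<\|H\|\le\epsilon M_n'\,,\qquad\|H\|>\max(M_n,\epsilon M_n')\,.
$$
The first piece is a bounded multiple of $H^{M_n}$, so it is flat. The third is flat by \eqref{high}. The second vanishes if $\epsilon M_n'\le M_n$. Otherwise its $h_n$-seminorm is at most $Cv(\epsilon M_n')/v(M_n')\le C\epsilon^\beta$, by \eqref{low} and \eqref{potter}. So
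$$
\inf_F\limsup_{n\to\infty}h_n(T_FH^{M_n'})\le C\epsilon^\beta\,,
$$
with $C$ independent of $\epsilon$. By \eqref{criterion}, $(M_n')$ is Gaussian.
\end{proof}

We turn to the constructions. To a one-dimensional heavy-tailed law we add very rare values of sizes $m_j$. Those of size $m_j$ matter only while the ceiling is comparable to $m_j$, and their effect depends on how many of them the sample contains at that time.

A \emph{block sequence} is a sequence $(V_j)_{j\ge2}$ of symmetric simple random variables with
$$
\|V_j\|\in\{0,1\}\,,\qquad\delta_j:=P(V_j\ne0)\to0\,,\qquad\sup_{j,t}h_t(V_j)<\infty\,.
$$
A \emph{rate} is a continuous, nondecreasing, unbounded function $\kappa:(0,\infty)\to(0,\infty)$ with $\sup_m\kappa(2m)/\kappa(m)<\infty$. A rate determines a sequence $(M_n)$ through
\begin{equation}\label{rate}
M_n^\alpha\kappa(M_n)=n\,.
\end{equation}
This sequence is regular, with $M_{n+1}\le2^{1/\alpha}M_n$, and it is hard for every $H\in\cD_0$.

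\begin{lemma}\label{l3}
Let $(V_j)$ be a block sequence, let $m_{j+1}\ge2m_j>0$, and let $0\le c_j\le1$. There is $H\in\cD_0$ such that, for every rate $\kappa$, the sequence \eqref{rate} is Gaussian for $H$ if and only if
$$
\lim_{j\to\infty}c_jh_{\kappa(m_j)}(V_j)=0\,.
$$
\end{lemma}

\begin{proof}
After replacing finitely many $c_j$ by zero, we have $\sum_jc_jm_j^{-\alpha}\le1/2$. Let $P(J=j)=c_jm_j^{-\alpha}$ for $j\ge2$, and let $J=0$ with the remaining probability. Let $\xi$ be real and symmetric with $P(J=0)P(|\xi|>t)=t^{-\alpha}$ for large $t$. Take $J$, $\xi$ and $(V_j)$ independent, and set
$$
H:=\xi x_0\one(J=0)+Y\,,\qquad Y:=\sum_{j\ge2}m_jV_j\one(J=j)\,.
$$
Since $P(\|Y\|>t)\le\sum_{m_j>t}\delta_jm_j^{-\alpha}=o(t^{-\alpha})$, we have $P(\|H\|>t)\sim t^{-\alpha}$, and
\begin{equation}\label{smallY}
v(M)\sim M^{1-\alpha/2}\,,\qquad E\|\tau_M(Y)\|^2=o(M^{2-\alpha})\,.
\end{equation}

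Put $\rho_j(k):=k^{-1/2}e_{c_jk}(V_j)$ and $w(x):=\min(x,1)x^{-\alpha/2}$. By \eqref{doubling} and the definition of a block sequence,
\begin{equation}\label{rho}
\tfrac12c_jh_k(V_j)\le\rho_j(k)\le\min\bigl(h_k(V_j),\,C\sqrt{c_j},\,\delta_j\sqrt k\bigr)\,.
\end{equation}
By \eqref{thin},
$$
M^{\alpha/2-1}h_n\bigl(\tau_M(Y)\one(J=j)\bigr)=w(m_j/M)\,\rho_j(nm_j^{-\alpha})\,,
$$
and $M^{\alpha/2-1}h_n(\tau_M(Y))$ lies between the supremum and the sum of these quantities over $j$. For fixed $\eta$, boundedly many $j$ satisfy $\eta\le m_j/M\le1/\eta$. The sum of $w(m_j/M)$ over the other $j$ tends to zero with $\eta$, uniformly in $M$. Hence, for any $M_n\to\infty$, the relation
\begin{equation}\label{negl}
h_n(\tau_{M_n}(Y))=o\bigl(M_n^{1-\alpha/2}\bigr)
\end{equation}
holds if and only if, for every $0<\eta<1$,
\begin{equation}\label{window}
\max\left\{\rho_j(nm_j^{-\alpha}):\eta\le m_j/M_n\le1/\eta\right\}\to0\,.
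\end{equation}
An empty maximum is taken to be zero.

Take first $M_n=n^{1/\alpha}$. Then $nm_j^{-\alpha}\le\eta^{-\alpha}$ in \eqref{window}, so \eqref{window} holds by the last bound in \eqref{rho}. Thus $e_n(\tau_{M_n}(Y))=o(n^{1/\alpha})$. Also $nP(\|Y\|>n^{1/\alpha})\to0$. By \eqref{depois}, a sum of $n$ i.i.d.\ copies of $Y$ is therefore $o(n^{1/\alpha})$ in probability. The one-dimensional stable limit theorem for $\xi\one(J=0)$ now shows that $H\in\cD_0$.

Next let $(M_n)$ be given by \eqref{rate}. The difference $\tau_M(H)-\tau_M(Y)$ lies on the line ${\mathbb R}x_0$. So $(M_n)$ is Gaussian if and only if $(n,\tau_{M_n}(Y)/v(M_n))$ is flat. By \eqref{smallY} and Lemma \ref{l1}(a), this is equivalent to \eqref{negl}, and hence to \eqref{window}.

For the indices in \eqref{window}, the ratio
$$
\frac{nm_j^{-\alpha}}{\kappa(m_j)}=\Bigl(\frac{M_n}{m_j}\Bigr)^\alpha\frac{\kappa(M_n)}{\kappa(m_j)}
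$$
lies between two positive constants depending on $\eta$ and $\kappa$. By \eqref{doubling}, $\rho_j(nm_j^{-\alpha})$ is then comparable to $\rho_j(\kappa(m_j))$. With $\eta=2^{-1/\alpha}$, every large $j$ occurs in \eqref{window} for some $n$. Hence $(M_n)$ is Gaussian if and only if $\rho_j(\kappa(m_j))\to0$. Finally, \eqref{rho} gives $\rho_j(k)^3\le C^2c_jh_k(V_j)\le2C^2\rho_j(k)$, which completes the proof.
\end{proof}

To choose the weights $c_j$, we let the blocks visit the interval $(0,1)$ over and over. With $\{\cdot\}$ denoting the fractional part, put
$$
\theta_j:=\min\bigl(\{\log j\},1-j^{-1/2}\bigr)\in(0,1)\,,\qquad j\ge2\,.
$$
Every $\theta\in(0,1)$ satisfies $|\theta-\theta_j|<1/j$ for infinitely many $j$: take $j=\lfloor\exp(l+\theta)\rfloor$ with $l$ a large integer.

Consider a scale given through \eqref{rate} by rates $\kappa_\theta$, together with $(V_j)$ and $(m_j)$ as in Lemma \ref{l3}. The functions
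$$
\psi_j(\theta):=h_{\kappa_\theta(m_j)}(V_j)
$$
are uniformly bounded. We shall use the following conditions, each required for every fixed $\theta\in(0,1)$.
\begin{itemize}
\item[(S1)] $\liminf\psi_j(\theta)>0$ along the $j$ with $|\theta-\theta_j|<1/j$.
\item[(S2)] $\psi_j(\theta)\to0$ along the $j$ with $\theta\ge\theta_j+j^{-1/2}$.
\item[(S3)] $\psi_j(\theta)\to0$ along the $j$ with $\theta\le\theta_j-j^{-1/2}$.
\end{itemize}

\begin{lemma}\label{l4}
(a) If (S1) and (S2) hold and $B$ has (P), then every upper interval equals $\Gamma(H)$ for some $H\in\cD_0$.

(b) If (S1), (S2) and (S3) hold, then every $F_{\sigma\delta}$ set $A\subset(0,1)$ equals $\Gamma(H)$ for some $H\in\cD_0$.
\end{lemma}

\begin{proof}
By Lemma \ref{l3}, each choice of $c_j\in[0,1]$ yields an $H\in\cD_0$ with $\Gamma(H)=\{\theta:c_j\psi_j(\theta)\to0\}$.

(a) For $0\le\theta_*\le1$, take $c_j=\one(\theta_j+j^{-1/2}\le\theta_*)$. Then $\Gamma(H)$ contains each $\theta\ge\theta_*$ by (S2), and no $\theta<\theta_*$ by (S1). This gives $\emptyset$, $(0,1)$ and the intervals $[\theta_*,1)$. For $0<\theta_*<1$, take instead $c_j=\one(|\theta_*-\theta_j|<1/j)$. Then $\theta_*\notin\Gamma(H)$ by (S1), and $(\theta_*,1)\subset\Gamma(H)$ by (S2). The direct part of Theorem \ref{t2} forces $\Gamma(H)=(\theta_*,1)$.

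(b) Write $(0,1)\setminus A=\bigcup_{i\ge1}\bigcap_{r\ge1}U_{ir}$, where the $U_{ir}\subset(0,1)$ are open and decrease in $r$. In each component of each $U_{ir}$, choose a strictly increasing sequence $(y_z)_{z\in{\mathbb Z}}$ tending to the two endpoints. Form the intervals $I=[y_z,y_{z+1}]$ and $I^*=(y_{z-1},y_{z+2})$, and give the pair the label $i$. For fixed $(i,r)$, the intervals $I$ cover $U_{ir}$, and no point lies in more than three of the $I^*$. List the pairs for all $(i,r)$, keeping repetitions, as $(I_l,I_l^*)$ with labels $i_l$.

By compactness we can choose, one after another, disjoint finite sets $J_l$ of indices with two properties. The intervals $(\theta_j-1/j,\theta_j+1/j)$, $j\in J_l$, cover $I_l$, and the intervals $(\theta_j-j^{-1/2},\theta_j+j^{-1/2})$, $j\in J_l$, lie in $I_l^*$. Indeed, it suffices to use only large $j$ and to discard the short intervals that miss $I_l$. Put $c_j=1/i_l$ for $j\in J_l$, and $c_j=0$ for all other $j$.

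If $\theta\notin A$, then $\theta\in\bigcap_rU_{ir}$ for some $i$. So infinitely many $j$ have $c_j=1/i$ and $|\theta-\theta_j|<1/j$, and $\theta\notin\Gamma(H)$ by (S1).

If $\theta\in A$, then for each $i$ it lies in only finitely many $U_{ir}$. So only finitely many $j$ have $c_j=1/i$ and $|\theta-\theta_j|<j^{-1/2}$. Thus $c_j\to0$ along the $j$ with $|\theta-\theta_j|<j^{-1/2}$. Along the other $j$, $\psi_j(\theta)\to0$ by (S2) and (S3). Hence $\theta\in\Gamma(H)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1} and of the converse part of Theorem \ref{t2}]
To show that $\Gamma(H)$ is $F_{\sigma\delta}$, we may assume that it is nonempty, so that $\gamma$ exists. Replace $B_n^2$ by the asymptotically equivalent quantity $\frac{2-\alpha}2nE\|\tau_{M_n(\theta)}(H)\|^2$. The law of the normalized, centered sum is then weakly continuous in $\theta$, and so its Prokhorov distance $d_n(\theta)$ from $\gamma$ is continuous. The first assertion follows from
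$$
\Gamma(H)=\bigcap_{i\ge1}\bigcup_{l\ge1}\bigcap_{n\ge l}\{\theta:d_n(\theta)\le1/i\}\,.
$$

Type 2 implies (P), so exactly one of the three cases occurs. Case (1) is known, and in case (2) the set $\Gamma(H)$ is an upper interval by the direct part of Theorem \ref{t2}. By Lemma \ref{l4}, it remains to arrange (S1) and (S2) in case (2), and also (S3) in case (3).

We first find simple $Y_j$ with $\|Y_j\|_\infty\le1$ and $\sup_th_t(Y_j)\to\infty$. In case (3), Lemma \ref{l2} provides them, with $h_\infty(Y_j)\le1$ in addition. In case (2), the failure of type 2 gives finite families of nonzero vectors $y_i$ with $\sum\|y_i\|^2=1$ and $E\|\sum g_iy_i\|$ arbitrarily large. If $Y=y_i/\|y_i\|$ with probability $\|y_i\|^2$, then $h_\infty(Y)=E\|\sum g_iy_i\|$, as required.

With an independent sign $\vep$, put $W_j:=\vep(2x_0+Y_j)/\|2x_0+Y_j\|$. The denominator lies in $[1,3]$ and $h_t(x_0)\le1$. So by \eqref{contr},
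$$
\tfrac13\left(h_t(Y_j)-2\right)\le h_t(W_j)\le h_t(Y_j)+2\,.
$$
Hence $K_j:=\sup_th_t(W_j)$, which is finite by \eqref{quot}, tends to infinity. We may assume that $K_j\ge2$. Let $V_j$ equal $W_j$ on an independent event of probability $\delta_j:=K_j^{-2}$, and zero otherwise. By \eqref{thin}, $\sup_th_t(V_j)=1$, so $(V_j)$ is a block sequence. In case (3), moreover, $h_\infty(V_j)\le3/K_j\to0$.

Put $a_j:=1/\delta_j$, and choose $b_j$ with $h_{b_j}(V_j)\ge1/2$. Since $h_t(V_j)\le\delta_j\sqrt t$, we have $b_j\ge a_j^2/4\ge a_j$. Choose $a_j'\ge b_j$ so large that the second of the following bounds holds; the first is automatic:
\begin{equation}\label{sides}
h_t(V_j)\le\sqrt{\delta_j}\ \mbox{ for }t\le a_j\,,\qquad h_t(V_j)\le h_\infty(V_j)+\delta_j\ \mbox{ for }t\ge a_j'\,.
\end{equation}
Passing to a subsequence and renumbering from $j=2$, we may assume that $a_j\ge j^2$ and $a_{j+1}\ge j(j+1)a_j'$.

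Let $u_j:{\mathbb R}\to[a_j,a_j']$ be continuous and nonincreasing, with
$$
u_j(\theta)=\begin{cases}a_j'\,,&\theta\le\theta_j-j^{-1/2},\\ b_j\,,&|\theta-\theta_j|\le1/j,\\ a_j\,,&\theta\ge\theta_j+j^{-1/2}.\end{cases}
$$
For $0<\theta<1$ set $k_j(\theta):=j^{\theta_j-\theta}u_j(\theta)$, so that $j\le k_j(\theta)\le ja_j'\le k_{j+1}(\theta)$. Let $m_2:=1$ and $m_{j+1}:=(j+1)a_{j+1}'m_j$. Define $\kappa_\theta(m_j):=k_j(\theta)$. Let $\log\kappa_\theta$ be linear in $\log m$ between these points, and constant on $(0,1]$. The slopes lie in $[0,1]$, so each $\kappa_\theta$ is a rate.

Since $\kappa_\theta(m)$ is continuous and decreasing in $\theta$, the solution $M_n(\theta)$ of \eqref{rate} is continuous and increasing in $\theta$. Let $\theta<\theta'$. Then $\kappa_\theta(m)/\kappa_{\theta'}(m)\ge j^{\theta'-\theta}$ for $m\ge m_j$. Together with \eqref{rate} and the bound on the slopes, this gives
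$$
\left(\frac{M_n(\theta')}{M_n(\theta)}\right)^{1+\alpha}\ge\frac{\kappa_\theta(M_n(\theta))}{\kappa_{\theta'}(M_n(\theta))}\to\infty\,.
$$
So we have a scale.

If $|\theta-\theta_j|<1/j$, then $k_j(\theta)/b_j\in[1/2,2]$, and (S1) follows from \eqref{doubling}. If $\theta\ge\theta_j+j^{-1/2}$, then $k_j(\theta)\le a_j$. If $\theta\le\theta_j-j^{-1/2}$, then $k_j(\theta)\ge a_j'$. So \eqref{sides} gives (S2), and in case (3) also (S3). This proves Theorem \ref{t1}.

Finally, suppose that (P) fails, and use case (3) with $\Gamma(H)=\{1/3\}$. The regular sequence $M_n(1/3)$ is Gaussian, while the larger hard sequence $M_n(2/3)$ is not. This completes the proof of Theorem \ref{t2}.
\end{proof}

The scale just constructed depends on $B$. In the usual spaces it can be replaced by the power scale. Say that $B$ contains a family of finite-dimensional spaces \emph{uniformly} if, for some $K<\infty$, each of them admits a linear map $\iota$ into $B$ with $\|x\|\le\|\iota x\|\le K\|x\|$. The space $\ell_p^d(\ell_q^D)$ consists of the $d\times D$ arrays, normed by the $\ell_p$ norm of the $\ell_q$ norms of the rows.

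\begin{theorem}\label{t3}
Let $1\le p<2<q<\infty$, and consider the power scale.
\begin{enumerate}
\item If $B$ has (P) and contains the spaces $\ell_p^d$, $d\ge1$, uniformly, then the sets $\Gamma(H)$, $H\in\cD$, are exactly the upper intervals.
\item If $B$ contains the spaces $\ell_p^d(\ell_q^D)$, $d,D\ge1$, uniformly, then they are exactly the $F_{\sigma\delta}$ subsets of $(0,1)$.
\end{enumerate}
In both cases each such set is attained by some $H\in\cD_0$.
\end{theorem}

\begin{proof}
By Theorem \ref{t1} no other sets can occur, so we only need to verify the conditions of Lemma \ref{l4}. Let $U$ be uniformly distributed on the $2dD$ signed basis vectors of $\ell_p^d(\ell_q^D)$. For $u>0$, each entry of $\Sigma_{ud}(U)$ is distributed as $\zeta=\Sigma_\lambda(1)$, with $\lambda=u/D$. As $\zeta$ is an integer, $E|\zeta|^p\le E\zeta^2=\lambda$. By Khintchine's inequality, $E|\zeta|^q\le CE[N(\lambda)^{q/2}]\le C(\lambda+\lambda^{q/2})$. Each row $z$ satisfies
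$$
E\|z\|_q^p\le\min\left(E\|z\|_p^p,\,(E\|z\|_q^q)^{p/q}\right).
$$
Summing over the rows and using Jensen's inequality,
$$
e_{ud}(U)\le Cd^{1/p}\min\left(u^{1/p},\,u^{1/q}+D^{1/q-1/2}u^{1/2}\right).
$$
When $u=1$, each row receives exactly one summand with probability $\exp(-1)$. The norm of an array is at least $d^{1/p-1}$ times the sum of the norms of its rows. Hence $e_d(U)\ge d^{1/p}/3$.

Let $V$ equal $\iota U/\|\iota U\|$ on an independent event of probability $d^{1-2/p}$, and zero otherwise. By \eqref{contr} and \eqref{thin}, with $C$ independent of $d$, $D$ and $u$,
\begin{equation}\label{hump}
h_{ud^{2/p}}(V)\le C\min\left(u^{\frac1p-\frac12},\,u^{\frac1q-\frac12}+D^{\frac1q-\frac12}\right),\qquad h_{d^{2/p}}(V)\ge1/C\,.
\end{equation}

The power scale is given by the rates $\kappa_\theta(m)=m^{\alpha(1/\theta-1)}$. Put $m_j:=2^j$, and let $V_j$ be the variable $V$ with $d=d_j:=\lceil\kappa_{\theta_j}(2^j)^{p/2}\rceil$. Take $D=1$ for (1) and $D=j$ for (2). Since $j(1/\theta_j-1)\ge\sqrt j$, we have $d_j\to\infty$. So $(V_j)$ is a block sequence, by \eqref{hump}.

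Now $\kappa_\theta(m_j)=ud_j^{2/p}$, where
$$
\Bigl|\log_2u-\frac{\alpha j(\theta_j-\theta)}{\theta\theta_j}\Bigr|\le2\,.
$$
Along the indices in (S1), $\log_2u$ stays bounded. Along those in (S2) it tends to $-\infty$, and along those in (S3) to $+\infty$. So \eqref{hump} and \eqref{doubling} give (S1) and (S2), and also (S3) when $D=j$.
\end{proof}

For spaces that are not of type 2 and are not covered by Theorem \ref{t3}, we do not determine which sets occur on the power scale.

\section{Examples}\label{sec:examples}
Both examples use the power scale $M_n=n^{\theta/\alpha}$. The first shows that all three cases of Theorem \ref{t1} occur among uniformly convex function spaces. The second concerns spaces with the supremum norm.

\subsection*{Example 1}
Let $B=L_p([0,1];L_q[0,1])$ with $1\le p,q<\infty$. The possible sets $\Gamma(H)$ are exactly the following:
$$
\begin{array}{ll}
\mbox{only }(0,1)\,,&\mbox{if }p\ge2\mbox{ and }q\ge2\,,\\
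\mbox{all }F_{\sigma\delta}\mbox{ subsets of }(0,1)\,,&\mbox{if }p<2<q\,,\\
\mbox{all upper intervals}\,,&\mbox{otherwise}\,.
\end{array}
$$
In the first case $B$ is of type 2. The second follows from Theorem \ref{t3}(2), because $B$ contains each $\ell_p^d(\ell_q^D)$ isometrically. In the third case $q\le2$, and $B$ contains $\ell_r^d$ isometrically for all $d$, where $r=\min(p,q)<2$. By Theorem \ref{t3}(1) it suffices to check (P). If $p\le2$, then $B$ is of cotype 2, so (P) holds. The same reasoning applies to $L_p[0,1]$ and $\ell_p$ for $1\le p<2$, where the possible sets are again the upper intervals.

For $q<2<p$ we verify \eqref{Q}. The argument is a standard one, in the spirit of \cite{PZ} and \cite{L83}. Let $X$ be simple, with associated Gaussian vector $G$, and put $Z:=n^{-1/2}\sum_{j\le n}\vep_jX_j$. For fixed $y\in[0,1]$, since $q\le2$,
$$
E\|Z(y)\|_q^q\le\int_0^1\left(EX(y,y')^2\right)^{q/2}dy'=C\,E\|G(y)\|_q^q\,.
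$$
The Hoffmann-J\o rgensen inequality (see Theorem 6.20 in \cite{LT}) and the equivalence of Gaussian moments then give
\begin{align*}
E\|Z(y)\|_q^p&\le C\left[(E\|Z(y)\|_q)^p+n^{1-p/2}E\|X(y)\|_q^p\right]\\
&\le C\left[E\|G(y)\|_q^p+E\|X(y)\|_q^p\right].
\end{align*}
Integrating over $y$ yields $E\|Z\|\le C(E\|G\|+\|X\|_\infty)$. As $h_n(X)\le2E\|Z\|$, this and \eqref{doubling} give \eqref{Q} for $s\ge1$. For $s<1$ it follows from $h_s(X)\le\sqrt s\,\|X\|_\infty$.

The order of the two norms therefore matters. In $L_3(L_{3/2})$ each $H\in\cD$ has at most one transition. In $L_{3/2}(L_3)$ the Gaussian exponents may form a Cantor set.

\subsection*{Example 2}
Every finite-dimensional normed space embeds in $c_0$, and in $C[0,1]$, with constant $K=2$. So Theorem \ref{t3}(2) applies to both spaces, for every $0<\alpha<2$. In Example 2 of \cite{C}, where $B=c_0$ and $\alpha=1$, the Central Limit Theorem is shown to fail for all exponents below a given one. We now see that no threshold need exist. Countable sets, their complements, and intervals are all $F_{\sigma\delta}$. Hence there are $H^{(1)},H^{(2)},H^{(3)}\in\cD_0$ with
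$$
\Gamma(H^{(1)})={\mathbb Q}\cap(0,1)\,,\qquad\Gamma(H^{(2)})=(0,1)\setminus{\mathbb Q}\,,\qquad\Gamma(H^{(3)})=(0,1/2]\,.
$$
By the construction in Lemma \ref{l3}, these three variables have the same tail asymptotics and the same one-dimensional stable limit. By \eqref{onedim}, the limit of any linear functional of their normalized truncated sums is the same for all three and for every $\theta$. Yet at each exponent $\theta$, exactly one of $H^{(1)}$ and $H^{(2)}$ satisfies the Central Limit Theorem.

\end{document}
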